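# Optimal parameters and global convergence factors of accelerated HSS iteration methods for nonlinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration for saddle-point problems with nonlinear diagonal blocks and a coupling matrix $E$ of full column rank. The (1,1)-block satisfies a sector condition with bounds $0<\mu\le L$, and the (2,2)-block is maximal monotone. We prove global linear convergence for all positive parameters and determine the worst-case convergence factor. Let $\chi=L/\mu$, and let $\kappa>1$ be the condition number of $E^*E$. For a zero (2,2)-block we compute the unique optimal parameters. The optimal factor is $1-\Theta(\chi^{-1/2}\kappa^{-1/4})$, and for $\mu=L$ the formulas become those of Bai and Golub. For the class of all maximal monotone (2,2)-blocks, which covers inequality constraints, the optimal parameters are also computed exactly, and the factor is $1-\Theta(\chi^{-1/2}\kappa^{-1/2})$. When the (1,1)-block is a gradient, $\chi>1$ and the (2,2)-block is zero, we give explicit parameters whose worst-case asymptotic rate is optimal up to a relative error of at most $1/(\chi(\chi-1))$.

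*Keywords:* nonlinear saddle-point problem; Hermitian and skew-Hermitian splitting; Peaceman–Rachford iteration; optimal parameters; global convergence.

## 1. Introduction

This paper concerns nonlinear saddle-point problems

$$\mathcal B(y)+Ez=f,\qquad -E^*y+\mathcal C(z)\ni g, \tag{1.1}$$

where $E\in\mathbb C^{p\times q}$ has full column rank. Write $\langle u,v\rangle=\operatorname{Re}u^*v$. For $0\le\mu\le L<\infty$, let $\mathscr S(\mu,L)$ be the class of mappings that satisfy the sector condition

$$\big\langle \mathcal B(y)-\mathcal B(y')-\mu(y-y'),\ L(y-y')-\mathcal B(y)+\mathcal B(y')\big\rangle\ge0\quad\text{for all }y,y'. \tag{1.2}$$

Let $\mathscr S(0,\infty)$ be the class of all maximal monotone, possibly set-valued, mappings. We assume throughout that

$$\mathcal B\in\mathscr S(\mu,L),\quad 0<\mu\le L<\infty,\qquad \mathcal C\in\mathscr S(0,M),\quad 0\le M\le\infty. \tag{1.3}$$

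If $M=0$, then $\mathcal C$ is constant and we take it to be zero. With $\sigma_{\min}$ and $\sigma_{\max}$ the extreme singular values of $E$, we put

$$\chi=\frac L\mu,\qquad \kappa=\frac{\sigma_{\max}^2}{\sigma_{\min}^2},\qquad \varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\frac{\kappa^{1/4}+\kappa^{-1/4}}2=\frac1{\sqrt{1-\varrho^2}}.$$

The class $\mathscr S(\mu,L)$ contains the gradient of every $\mu$-strongly convex function $F$ whose gradient is $L$-Lipschitz. Every $\mu_0$-strongly monotone, $L_0$-Lipschitz mapping lies in $\mathscr S(\mu_0/2,\,2L_0^2/\mu_0)$, so non-Hermitian positive-definite matrices are covered as well. For real data and $\mathcal B=\nabla F$, (1.1) is the optimality system for minimizing $F(y)-f^Ty$ under linear constraints. The choice $\mathcal C=0$ gives $E^Ty+g=0$, and the normal cone of $\mathbb R^q_+$ gives $E^Ty+g\le0$.

The HSS iteration was introduced by Bai *et al.* (2003) and applied to saddle-point problems by Benzi & Golub (2004) and Bai *et al.* (2004). Bai & Golub (2007) proposed the two-parameter AHSS iteration. Their main result, Theorem 3.2, treats a linear problem whose (1,1)-block has been scaled to the identity and whose (2,2)-block is zero. It gives the optimal parameters and the factor

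$$\alpha^*=\tau,\qquad \beta^*=\frac{\sigma_{\min}\sigma_{\max}}{\tau},\qquad \sqrt{\frac{\tau-1}{\tau+1}}=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}. \tag{1.4}$$

They also point out the difficulty of finding optimal parameters for more general blocks. Bai (2009) obtained quasi-optimal parameters for a (1,1)-block that is not scaled to the identity, and Noormohammadi Pour & Sadeghi Goughery (2017) studied a four-parameter variant. These works concern linear systems.

For nonlinear blocks, AHSS is the Peaceman–Rachford iteration of Lions & Mercier (1979), applied to the primal-dual splitting used by O'Connor & Vandenberghe (2014). The linear rates of Giselsson (2017) and Moursi & Vandenberghe (2019) require one of the two operators to be strongly monotone on the whole space. This fails for (1.1) when $\mathcal C=0$. Related results for other algorithms include the tight ADMM rates of Giselsson & Boyd (2017), the computer-assisted analysis of Van Scoy *et al.* (2023), and the optimal first-order methods of Salim *et al.* (2022) and Li & Grigas (2026).

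We extend (1.4) to nonlinear problems under (1.3), with estimates that hold from every initial guess and in every dimension. Theorem 3.1 identifies the worst-case factor for each pair of parameters. Theorem 3.2 minimizes it exactly for $M=0$. It shows that the fourth root of $\kappa$ survives nonlinearity of the (1,1)-block, and it contains (1.4) as the case $\mu=L=1$. Theorem 3.3 minimizes the factor for $M=\infty$, where the fourth root is lost. Theorem 4.1 treats gradients with $M=0$. It shows that all smooth strongly convex functions can be handled as fast as quadratics allow, once $\chi$ is replaced by $\chi+1/\chi$.

The tools come from robust control. Section 3 uses the small-gain argument of Zames (1966). That diagonal perturbations are extremal in our setting is known from the theory of the structured singular value (Doyle, 1982; Yamamoto & Kimura, 1995). Section 4 uses a multiplier of the type of Zames & Falb (1968), with exponential weights as in Lessard *et al.* (2016) and Michalowsky *et al.* (2021). Our contribution is the resulting analysis of AHSS, the solution of the parameter problems, and the explicit multiplier.

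Section 2 describes the iteration. Section 3 proves convergence and computes the optimal parameters. Section 4 deals with gradient mappings, Section 5 lists some values of the formulas, and Section 6 concludes.

## 2. The AHSS iterations

Put $x=(y,z)$, $b=(f,g)$, $\mathcal H(x)=(\mathcal B(y),\mathcal C(z))$ and

$$S=\begin{bmatrix}O&E\\-E^*&O\end{bmatrix},\qquad \Lambda=\begin{bmatrix}\alpha I&O\\O&\beta I\end{bmatrix},\qquad\alpha,\beta>0.$$

Then (1.1) reads $\mathcal H(x)+Sx\ni b$.

**The AHSS iteration method.** Choose $x^{(0)}$ and repeat the following steps for $k=0,1,2,\dots$.

*Step 1.* Find $x^{(k+1/2)}$ and $H^{(k)}\in\mathcal H(x^{(k+1/2)})$ such that
$$\Lambda x^{(k+1/2)}+H^{(k)}=(\Lambda-S)x^{(k)}+b.$$

*Step 2.* Solve
$$(\Lambda+S)x^{(k+1)}=\Lambda x^{(k+1/2)}-H^{(k)}+b.$$

Step 1 splits into two independent equations. Each is uniquely solvable because $\mathcal B$ and $\mathcal C$ are maximal monotone (Minty, 1962). Step 2 requires one solve with $\alpha\beta I+E^*E$. Subtracting the two steps gives

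$$2\Lambda x^{(k+1/2)}=(\Lambda+S)x^{(k+1)}+(\Lambda-S)x^{(k)},$$

so the fixed points of the iteration are exactly the solutions of (1.1).

For linear blocks this is the method in Section 6 of Bai & Golub (2007). Block-diagonal preconditioning amounts to a linear change of the variables $y$ and $z$, and we assume that it has already been made.

Let $x^{(k)}$ and $\tilde x^{(k)}$ be two sequences generated by the method. Define

$$w^k=\Lambda^{1/2}\big(x^{(k+1/2)}-\tilde x^{(k+1/2)}\big),\quad h^k=\Lambda^{-1/2}\big(H^{(k)}-\tilde H^{(k)}\big),\quad \xi^k=w^k+h^k,\quad \phi^k=w^k-h^k.$$

Subscripts 1 and 2 on these vectors denote the components in $\mathbb C^p$ and $\mathbb C^q$. With $\bar S=\Lambda^{-1/2}S\Lambda^{-1/2}$, the two steps give

$$\xi^k=(I-\bar S)\Lambda^{1/2}\big(x^{(k)}-\tilde x^{(k)}\big),\qquad \xi^{k+1}=U\phi^k,\qquad U=(I-\bar S)(I+\bar S)^{-1}. \tag{2.1}$$

In bases of singular vectors of $E$, the unitary matrix $U$ is the direct sum of $I_{p-q}$ and the blocks $U_{c_j}$, $j=1,\dots,q$, where

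$$U_c=\begin{bmatrix}c&-s\\ s&c\end{bmatrix},\qquad s=\sqrt{1-c^2},\qquad c_j=\frac{\alpha\beta-\sigma_j^2}{\alpha\beta+\sigma_j^2}.$$

Since $c_j$ is monotone in $\sigma_j$ and in $\alpha\beta$,

$$\bar c:=\max_j|c_j|\in[\varrho,1),\qquad \bar c=\varrho\iff\alpha\beta=\sigma_{\min}\sigma_{\max}. \tag{2.2}$$

Next let

$$m_1=\mu/\alpha,\qquad m_2=L/\alpha,\qquad r(m)=\frac{1-m}{1+m},\qquad r(\infty)=-1.$$

Let $\mathbb D_1$ and $\mathbb D_2$ be the closed disks with diameters $[r(m_2),r(m_1)]$ and $[r(M/\beta),1]$. Denote their centres by $o_i$ and their radii by $\delta_i$, and put $\hat r=|o_1|+\delta_1=\max_i|r(m_i)|<1$.

Because $h^k-mw^k=\frac{1+m}2\big(r(m)\xi^k-\phi^k\big)$, condition (1.2) becomes
$$\langle r(m_1)\xi_1^k-\phi_1^k,\ \phi_1^k-r(m_2)\xi_1^k\rangle\ge0.$$
The second block is treated in the same way. For $M=\infty$, monotonicity gives $\|\phi_2^k\|\le\|\xi_2^k\|$ directly. Hence

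$$\|\phi_i^k-o_i\xi_i^k\|\le\delta_i\|\xi_i^k\|,\qquad i=1,2. \tag{2.3}$$

Conversely, for $r_i\in\mathbb D_i$ the blocks $\mathcal B=\alpha\, r(r_1)I$ and $\mathcal C=\beta\, r(r_2)I$ satisfy (1.3) and give $\phi_i^k=r_i\xi_i^k$. If $r_2=-1$, we take for $\mathcal C$ the mapping with graph $\{0\}\times\mathbb C^q$. We call these the *scalar problems*.

## 3. Convergence analysis

The *worst-case convergence factor* of a class of problems, for fixed $E$, $\alpha$ and $\beta$, is the supremum of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ over the class and over all initial guesses. Its negative logarithm is the *asymptotic rate*.

The characteristic polynomial of $U_c\operatorname{diag}(r_1,r_2)$ is

$$P(\lambda;r_1,r_2,c)=\lambda^2-(r_1+r_2)c\lambda+r_1r_2.$$

Define

$$R=R(\alpha,\beta)=\max\{|\lambda|:\ P(\lambda;r_1,r_2,\bar c)=0,\ r_1\in\mathbb D_1,\ r_2\in\mathbb D_2\}. \tag{3.1}$$

**Lemma 3.1.** *For fixed $r_1,r_2\in\mathbb C$, the largest modulus of a root of $P(\cdot\,;r_1,r_2,c)$ depends on the real number $c$ only through $|c|$, and is nondecreasing in $|c|$. Moreover, $\hat r\le R^2<1$.*

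*Proof.* The first assertion is clear if $r_1r_2=0$. Otherwise the roots are $\sqrt{r_1r_2}\,\zeta^{\pm1}$, where $\zeta+\zeta^{-1}=c(r_1+r_2)/\sqrt{r_1r_2}$. For $a\ge1$, the values of $\zeta+\zeta^{-1}$ with $a^{-1}\le|\zeta|\le a$ fill a possibly degenerate ellipse centred at the origin. This set is convex and symmetric, which proves the assertion.

For $r_2=1$ the product of the roots is $r_1$, so $\hat r\le R^2$.

Suppose that $U_{\bar c}\operatorname{diag}(r_1,r_2)\xi=\lambda\xi$ with $r_i\in\mathbb D_i$, $\xi\ne0$ and $|\lambda|\ge1$. Since $|r_1|<1$ and $|r_2|\le1$, comparing norms gives $\xi_1=0$ and $|r_2|=1$. The first row then reads $sr_2\xi_2=0$, which is impossible. By compactness, $R<1$. □

Let $D_0=\operatorname{diag}(o_1,o_2)$, $W=\operatorname{diag}(\sqrt{\delta_1},\sqrt{\delta_2})$ and $J=\operatorname{diag}(1,-1)$.

**Lemma 3.2.** *If $|c|\le\bar c$ and $|\lambda|>R$, then*
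$$G_c(\lambda)=W(\lambda I-U_cD_0)^{-1}U_cW$$
*is well defined and $\|G_c(\lambda)\|_2<1$.*

*Proof.* The inverse exists by Lemma 3.1, and $G:=G_c(\lambda)=W(\lambda U_c^T-D_0)^{-1}W$. The matrix $J(\lambda U_c^T-D_0)$ is complex symmetric, and hence so is $GJ$.

By Takagi's theorem, a complex symmetric matrix equals $Z\Sigma Z^T$ with $Z$ unitary and $\Sigma$ the diagonal matrix of its singular values (Horn & Johnson, 2013, Corollary 4.4.4). So there is a unit vector $v$ with $GJv=\|G\|_2\,\bar v$. The vector $u=Jv$ then satisfies $|(Gu)_i|=\|G\|_2|u_i|$ for $i=1,2$.

Suppose that $\|G\|_2\ge1$. Then $VGu=u$ for some diagonal matrix $V$ with $\|V\|_2\le1$. Put $\xi=(\lambda U_c^T-D_0)^{-1}Wu$. Since $W\xi=Gu\ne0$, we have $\xi\neq0$, and
$$\lambda\xi=U_c(D_0+WVW)\xi.$$
The diagonal entries of $D_0+WVW$ lie in $\mathbb D_1$ and $\mathbb D_2$. Lemma 3.1 now gives $|\lambda|\le R$, a contradiction. □

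For a sequence $(v^k)_{k\ge0}$ we write $\hat v(\lambda)=\sum_{k\ge0}v^k\lambda^{-k}$. Parseval's identity reads

$$\sum_k\theta^{-2k}\|v^k\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat v(\theta e^{i\omega})\|^2\,d\omega .$$

**Theorem 3.1.** *Assume (1.3) and let $\alpha,\beta>0$. Then (1.1) has a unique solution $x^*$. For each $\theta>R(\alpha,\beta)$ there is a constant $K$, depending only on $\theta,\alpha,\beta,\mu,L,M,\sigma_{\min},\sigma_{\max}$, such that*

$$\|x^{(k)}-x^*\|\le K\theta^k\|x^{(0)}-x^*\|\qquad\text{for all }k\text{ and all }x^{(0)}. \tag{3.2}$$

*For every $E$, the worst-case convergence factor of the class (1.3) equals $R(\alpha,\beta)<1$.*

*Proof.* Let $D_0$ and $W$ also denote the corresponding block-diagonal matrices on $\mathbb C^p\times\mathbb C^q$. By (2.3) we may write $\phi^k=D_0\xi^k+Wu^k$ with $\|u^k\|\le\|W\xi^k\|$. Thus

$$\xi^{k+1}=UD_0\xi^k+UWu^k. \tag{3.3}$$

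The spectral radius of $UD_0$ is at most $R$. The matrix $W(\lambda I-UD_0)^{-1}UW$ is a direct sum of the blocks $G_{c_j}(\lambda)$ and of scalars $\delta_1/(\lambda-o_1)$. The scalars have modulus less than one for $|\lambda|>R$, since $R\ge\hat r$.

By Lemma 3.2 and compactness in $(c,\lambda)$, this matrix has norm at most some $g_0<1$ on $|\lambda|=\theta$. The resolvent $(\lambda I-UD_0)^{-1}$ is bounded there too. Both bounds depend only on the listed quantities.

Fix $N$ and put $\|v\|_N^2=\sum_{k\le N}\theta^{-2k}\|v^k\|^2$. In (3.3), replace $u^k$ by zero for $k>N$. This leaves $\xi^0,\dots,\xi^N$ unchanged, and the modified sequence has the transform $(\lambda I-UD_0)^{-1}(\lambda\xi^0+UW\hat u)$. Parseval's identity gives

$$\|u\|_N\le\|W\xi\|_N\le K_1\|\xi^0\|+g_0\|u\|_N,\qquad \|\xi\|_N\le K_1\big(\|\xi^0\|+\|u\|_N\big).$$

Hence $\|\xi^N\|\le K_2\theta^N\|\xi^0\|$. By (2.1), an estimate of the same form holds for $x^{(N)}-\tilde x^{(N)}$.

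Taking $\theta<1$, we see that some power of the iteration map is a contraction. The map therefore has a unique fixed point $x^*$, and (3.2) follows with $\tilde x^{(k)}=x^*$.

Finally, choose $r_1,r_2$ that attain the maximum in (3.1). The corresponding scalar problem has a linear iteration with an eigenvalue of modulus $R$, because $|c_j|=\bar c$ for some $j$. □

We now take $M=0$, so that $\mathbb D_2=\{1\}$. For $\eta>0$ and $\lambda=e^{-\eta+i\omega}$, abbreviate

$$\mathrm{ch}=\cosh\eta,\quad \mathrm{sh}=\sinh\eta,\quad t=\tanh\eta,\quad X=\cos\omega,$$
$$a_i=\mathrm{ch}-m_i\,\mathrm{sh},\qquad d_i=m_i\,\mathrm{ch}-\mathrm{sh}.$$

Note that $e^{-2\eta}=r(t)$. For $i=1,2$ define

$$P_i=\frac{1+m_i}{2\lambda}P(\lambda;r(m_i),1,c)=\frac{\lambda+\lambda^{-1}}2-c+m_i\frac{\lambda-\lambda^{-1}}2. \tag{3.4}$$

Thus $\operatorname{Re}P_i=a_iX-c$ and $\operatorname{Im}P_i=d_i\sin\omega$. For $c=\bar c$, the real part of $\bar P_1P_2$ is

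$$\Gamma(X)=(a_1X-\bar c)(a_2X-\bar c)+d_1d_2(1-X^2).$$

Since $a_1a_2-d_1d_2=1-m_1m_2$, this quadratic has leading coefficient $1-m_1m_2$. Its discriminant is $\mathrm{ch}^2\Delta$, where

$$\Delta=\bar c^2(m_2-m_1)^2t^2-4(1-\bar c^2-m_1m_2)(m_1-t)(m_2-t). \tag{3.5}$$

**Lemma 3.3.** *Let $M=0$ and $\eta>0$.*

(a) *The circle $|\lambda|=e^{-\eta}$ contains a root of $P(\cdot\,;r_1,1,\bar c)$ for some $r_1\in\mathbb D_1$ if and only if $\Gamma(X)\le0$ for some $X\in[-1,1]$.*

(b) *If all roots of $P(\cdot\,;r(m_i),1,\bar c)$, $i=1,2$, have modulus at most $e^{-\eta}$, then $m_1\ge t$ and $a_2\ge\bar c$.*

*Proof.* Let $P_0=P(\lambda;o_1,1,\bar c)$. Then $P(\lambda;r_1,1,\bar c)=P_0-(r_1-o_1)(\bar c\lambda-1)$. This vanishes for some $r_1\in\mathbb D_1$ if and only if
$$|P_0|^2-\delta_1^2|\bar c\lambda-1|^2\le0.$$
The left-hand side is a positive multiple of $\operatorname{Re}\bar P_1P_2$, which proves (a).

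In (b), the product of the roots gives $r(m_1)\le e^{-2\eta}=r(t)$, so $m_1\ge t$. A real monic polynomial with no real root greater than $e^{-\eta}$ is nonnegative at $e^{-\eta}$. By (3.4) with $\omega=0$, this gives $a_2\ge\bar c$. □

For $\mu<L$ and $c>0$ define

$$\Psi_c(\gamma)=\frac{\mu L}{\gamma^2}+\frac{c^2(L-\mu)^2}{4(\mu-\gamma)(L-\gamma)},\qquad0<\gamma<\mu.$$

This function is strictly convex and tends to infinity at both endpoints. So $\Psi_\varrho$ has a unique minimizer $\gamma_*$, which is the unique root in $(0,\mu)$ of the quartic equation

$$8\mu L(\mu-\gamma)^2(L-\gamma)^2=\varrho^2(L-\mu)^2\gamma^3(L+\mu-2\gamma).$$

Put $\Psi_*=\Psi_\varrho(\gamma_*)$. If $\mu=L$, put $\gamma_*=\mu$ and $\Psi_*=1$.

**Theorem 3.2.** *Assume (1.3) with $M=0$, and let $\kappa>1$. The worst-case convergence factor of the AHSS iteration has the unique minimizer*

$$\alpha^*=\gamma_*\tau\sqrt{\Psi_*},\qquad \beta^*=\frac{\sigma_{\min}\sigma_{\max}}{\alpha^*},$$

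*and its minimum is*

$$R(\alpha^*,\beta^*)=\sqrt{\frac{\tau\sqrt{\Psi_*}-1}{\tau\sqrt{\Psi_*}+1}}.$$

*Moreover, $\chi\le\Psi_*\le\frac{25}9\chi$.*

*Proof.* If $\mu=L$, then $\mathcal B$ is $\mu I$ up to a constant, and the statement is (1.4) after scaling. So let $\mu<L$.

We have $\Psi_\varrho>\chi$ on $(0,\mu)$ and $\Psi_\varrho(3\mu/4)\le\frac{16}9\chi+\chi$. This proves the bounds on $\Psi_*$. Put $t_*=1/(\tau\sqrt{\Psi_*})\in(0,1)$, so that the asserted factor is $\sqrt{r(t_*)}$. If $\gamma=\alpha t$ lies in $(0,\mu)$, then (3.5) can be written as

$$\Delta=\frac{4t^2(\mu-\gamma)(L-\gamma)}{\gamma^2}\Big(t^2\Psi_{\bar c}(\gamma)-(1-\bar c^2)\Big). \tag{3.6}$$

*Upper bound.* Take $(\alpha,\beta)=(\alpha^*,\beta^*)$. Then $\bar c=\varrho$ and $\alpha t_*=\gamma_*<\mu$, so $t_*<m_1$. By (3.6), $\Delta=0$ at $t=t_*$.

It follows from (3.5) that $1-\varrho^2-m_1m_2>0$, and hence that $\Delta$ is strictly increasing in $t$ on $(0,t_*]$. For $0<t<t_*$, the quadratic $\Gamma$ thus has a positive leading coefficient and a negative discriminant. By Lemma 3.3(a), no root in (3.1) has modulus in $(\sqrt{r(t_*)},1)$. Since $R<1$, we obtain $R\le\sqrt{r(t_*)}$.

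*Lower bound and uniqueness.* Let $\alpha,\beta>0$ be arbitrary. Since $0<\hat r\le R^2<1$, we can write $R=e^{-\eta}$ with $\eta>0$. Lemma 3.3 and continuity in $\eta$ give

$$\Gamma\ge0\text{ on }[-1,1],\qquad \alpha\le\mu/t,\qquad a_1>a_2\ge\bar c>0.$$

Keep $\eta$ and $\bar c$ fixed, and regard $\Gamma$ and $\Delta$ as depending on $\alpha$ through $m_1$ and $m_2$. Increasing $\alpha$ increases $a_1$ and $a_2$, so $\Gamma'(0)=-\bar c(a_1+a_2)$ stays negative. There are two cases.

If $\Gamma'(1)\ge0$, then $\Gamma$ is strictly convex and attains its minimum over $\mathbb R$ in $(0,1]$. Hence $\Delta\le0$. We put $\alpha'=\alpha$.

If $\Gamma'(1)<0$, we increase $\alpha$ towards $\mu/t$. At $\mu/t$ we have $d_1=0$, and therefore
$$\Gamma'(1)=a_1(a_2-\bar c)+a_2(a_1-\bar c)>0.$$
So $\Gamma'(1)=0$ at some $\alpha'\in(\alpha,\mu/t)$. There the minimum of $\Gamma$ over $\mathbb R$ is $\Gamma(1)=(a_1-\bar c)(a_2-\bar c)>0$, and hence $\Delta<0$.

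In both cases $\Delta\le0$ at $\alpha'$. By (3.5) this excludes $m_1=t$, so $\gamma=\alpha't$ lies in $(0,\mu)$. Now (3.6) and (2.2) yield

$$t^2\le\frac{1-\bar c^2}{\Psi_{\bar c}(\gamma)}\le\frac{1-\varrho^2}{\Psi_*}=t_*^2.$$

Thus $R\ge\sqrt{r(t_*)}$. Equality requires $\alpha'=\alpha$, $\bar c=\varrho$ and $\gamma=\gamma_*$, that is, $(\alpha,\beta)=(\alpha^*,\beta^*)$. □

The opposite extreme, $M=\infty$, leads to different parameters. For $a,c\in[0,1)$ let

$$\Phi(a,c)=\tfrac12\Big((1-a)c+\sqrt{(1-a)^2c^2+4a}\Big).$$

This is the largest root of $\lambda^2-(1-a)c\lambda-a$, and it lies in $[0,1)$.

**Theorem 3.3.** *Assume (1.3) with $M=\infty$. Then $R(\alpha,\beta)=\Phi(\hat r,\bar c)$ for all $\alpha,\beta>0$. The unique optimal parameters and the optimal factor are*

$$\alpha^*=\sqrt{\mu L},\qquad\beta^*=\frac{\sigma_{\min}\sigma_{\max}}{\sqrt{\mu L}},\qquad R(\alpha^*,\beta^*)=\Phi\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1},\,\varrho\Big).$$

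*The same statements hold for the subclass in which $\mathcal B$ and $\mathcal C$ are subdifferentials of convex functions.*

*Proof.* Let $W_0=\operatorname{diag}(\sqrt{\hat r},1)$. For $r_i\in\mathbb D_i$ we can write $\operatorname{diag}(r_1,r_2)=W_0VW_0$ with $\|V\|_2\le1$. The matrices $U_{\bar c}W_0VW_0$ and $W_0U_{\bar c}W_0V$ have the same eigenvalues, so $R\le\|W_0U_{\bar c}W_0\|_2$.

The matrix $W_0U_{\bar c}W_0J$ is real symmetric, with trace $-(1-\hat r)\bar c$ and determinant $-\hat r$. Its norm is therefore $\Phi(\hat r,\bar c)$.

Conversely, choose $r_1\in\{r(m_1),r(m_2)\}$ with $|r_1|=\hat r$, and $r_2\in\{1,-1\}$ with $r_1r_2=-\hat r$. Then $P=\lambda^2\pm(1-\hat r)\bar c\lambda-\hat r$, which has a root of modulus $\Phi(\hat r,\bar c)$. In this scalar problem $\mathcal B$ is $\mu I$ or $LI$, and $\mathcal C$ is zero or the subdifferential of the indicator function of $\{0\}$. So the problem belongs to the subclass.

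The function $\Phi$ is strictly increasing in $c$. It is also strictly increasing in $a$, since the derivative of $\lambda^2-(1-a)c\lambda-a$ with respect to $a$ is $c\lambda-1<0$ for $\lambda\in[0,1)$. Finally, $\hat r\ge(\sqrt\chi-1)/(\sqrt\chi+1)$, with equality only for $\alpha=\sqrt{\mu L}$. Together with (2.2), this completes the proof. □

We add four observations.

(i) Since $t/2\le1-\sqrt{r(t)}\le t$ for $0<t<1$, Theorem 3.2 gives
$$\frac{3}{10\,\tau\sqrt\chi}\le1-R(\alpha^*,\beta^*)\le\frac1{\tau\sqrt\chi}.$$
The optimal factor is therefore $1-\Theta(\chi^{-1/2}\kappa^{-1/4})$, with absolute constants.

(ii) Evaluating the polynomial that defines $\Phi$ at $\lambda=1$ gives
$$\tfrac12(1-a)(1-c)\le1-\Phi(a,c)\le(1-a)(1-c).$$
So the optimal factor in Theorem 3.3 is $1-\Theta(\chi^{-1/2}\kappa^{-1/2})$. For $\mu=L=1$ and $M=\infty$, the parameters (1.4) give only $1-\Theta(\kappa^{-3/4})$.

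(iii) The upper bounds hold for real problems with the same proofs. The worst case in Theorem 3.2 uses a complex scalar problem, which becomes a real problem when the dimensions are doubled. The worst case in Theorem 3.3 is attained by real quadratic programs with constraints $E^Ty+g\le0$. Indeed, near a solution at which all multipliers are positive, or all constraints are inactive, the error obeys the recursion of the scalar problem with $r_2=1$, or $r_2=-1$, respectively.

(iv) At the optimal parameters, the matrix $\alpha\beta I+E^*E$ in Step 2 has condition number $\sqrt\kappa$. Our factors count outer steps with exact solves, so they do not conflict with lower bounds on the number of products with $E$.

## 4. Gradient mappings

In this section $M=0$, $\mu<L$ and $\mathcal B=\nabla F$, where $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$. Let $R_\nabla(\alpha,\beta)$ be the worst-case convergence factor of this class.

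The scalar problems with non-real $\mathcal B$ are now excluded, but (2.3) alone cannot detect this. We shall use convexity to relate iterates that are two steps apart.

For $\chi>1$, define $t_\circ(\chi)\in(0,1)$ and $R_\circ(\chi)$ by

$$\sqrt{1-t_\circ(\chi)^2}=\frac{\varrho+\sqrt{\varrho^2+4\chi(\chi-1)}}{2\chi},\qquad R_\circ(\chi)=\sqrt{\frac{1-t_\circ(\chi)}{1+t_\circ(\chi)}}.$$

Solving a quadratic inequality in $\sqrt{1-t^2}$ shows that, for $0<t<1$,

$$1-\chi t^2\ge\varrho\sqrt{1-t^2}\iff t\le t_\circ(\chi), \tag{4.1}$$

with equality at $t=t_\circ(\chi)$.

Take $\tilde x^{(k)}=x^*$ in Section 2 and put

$$u^k=h_1^k-m_1w_1^k,\qquad v^k=m_2w_1^k-h_1^k.$$

With $\theta=e^{-\eta}$, $\lambda=\theta e^{i\omega}$ and the abbreviations of Section 3, define the multiplier

$$\Pi=\sin^2\omega+2\,\mathrm{sh}^2-i\,t\sin\omega\cos\omega.$$

**Lemma 4.1.** *If $\limsup_k\|\xi^k\|^{1/k}<\theta<1$, then*
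$$\int_{-\pi}^{\pi}\operatorname{Re}\big(\Pi\,\hat u(\lambda)^*\hat v(\lambda)\big)\,d\omega\ge0.$$

*Proof.* Let $\ell=m_2-m_1$ and

$$\psi(w)=F(y^*+\alpha^{-1/2}w)-F(y^*)-\alpha^{-1/2}\langle\nabla F(y^*),w\rangle-\tfrac{m_1}2\|w\|^2.$$

This function is convex with an $\ell$-Lipschitz gradient. It satisfies $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla\psi(w_1^k)=u^k$. Extend $w_1^k$, $u^k$ and $v^k$ by zero to $k<0$. The standard inequality for such functions (Nesterov, 2004, Theorem 2.1.5) gives, for all $j,k\in\mathbb Z$,

$$\psi(w_1^j)\ge\psi(w_1^k)+\langle u^k,w_1^j-w_1^k\rangle+\frac1{2\ell}\|u^j-u^k\|^2.$$

Put $\pi_k=\ell\psi(w_1^k)-\frac12\|u^k\|^2$. Since $\ell w_1^k=u^k+v^k$, the inequality becomes

$$\langle u^k,v^k-v^j\rangle\ge\pi_k-\pi_j. \tag{4.2}$$

Taking one of the indices negative shows that $0\le\pi_k\le\langle u^k,v^k\rangle$. Hence the series
$$\Sigma=\sum_k\theta^{-2k}\pi_k,\qquad T_n=\sum_k\theta^{-2k}\langle u^k,v^{k+n}\rangle$$
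converge, and $\Sigma\ge0$.

Summing (4.2) over $k\in\mathbb Z$ with $j=k+n$ and weights $\theta^{-2k}$ gives $T_0-T_n\ge(1-\theta^{2n})\Sigma$. Therefore

$$\theta^{-2}(T_0-T_2)+\theta^4(T_0-T_{-2})\ge(\theta^{-2}-1)(1-\theta^4)\Sigma\ge0.$$

By Parseval's identity, $T_n=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}(\lambda^n\hat u^*\hat v)\,d\omega$. It remains to note that

$$\theta^{-2}(1-\lambda^2)+\theta^4(1-\lambda^{-2})=2(1+\theta^2)\Pi.\qquad\square$$

The next lemma shows that this one multiplier works for all singular values at once.

**Lemma 4.2.** *Suppose that $m_1\ge(1+\chi^{-2})t$ and $a_2>\varrho$. Then $\operatorname{Re}(\Pi\bar P_1P_2)>0$ for all real $\omega$ and all $c\in[-\varrho,\varrho]\cup\{-1,1\}$.*

*Proof.* Put

$$\varepsilon=\frac{m_1}t-1\ge\chi^{-2},\qquad A=\chi(1+\varepsilon)-1,\qquad D=A-\varepsilon=(\chi-1)(1+\varepsilon).$$

Then

$$d_1=\varepsilon\,\mathrm{sh},\quad d_2=A\,\mathrm{sh},\quad a_1=\frac{1-\varepsilon\,\mathrm{sh}^2}{\mathrm{ch}},\quad a_2=\frac{1-A\,\mathrm{sh}^2}{\mathrm{ch}}>0.$$

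Define $\nu$, $Y$ and $\zeta$ by

$$\sin^2\omega=\nu\,\mathrm{sh}^2,\qquad a_1X-c=\frac{\mathrm{sh}^2}{\mathrm{ch}}\,Y,\qquad \zeta=\frac{DX}{\nu+2}.$$

From (3.4),

$$\bar P_1P_2=\frac{\mathrm{sh}^4}{\mathrm{ch}^2}\big(Y(Y-DX)+\varepsilon A\nu\,\mathrm{ch}^2\big)+i\,\frac{\mathrm{sh}^3}{\mathrm{ch}}\,D(Y+\varepsilon X)\sin\omega .$$

Multiplying by $\Pi=(\nu+2)\mathrm{sh}^2-itX\sin\omega$ gives

$$\operatorname{Re}(\Pi\bar P_1P_2)=(\nu+2)\frac{\mathrm{sh}^6}{\mathrm{ch}^2}\Big(Y(Y-2\zeta)+\varepsilon\nu\big(A\,\mathrm{ch}^2+\zeta X\big)\Big).$$

This expression is invariant under $(X,c)\mapsto(-X,-c)$, so we may assume $X\ge0$, and hence $\zeta\ge0$. It suffices to prove

$$Y(2\zeta-Y)<\varepsilon A\nu. \tag{4.3}$$

If $c=1$, then $Y<0$ because $a_1<1$, and (4.3) holds. Otherwise $c<a_2$, so
$$a_1X-c>(a_1-a_2)X-a_2(1-X).$$
With $n=(1-A\,\mathrm{sh}^2)/(1+X)$ this says $Y>DX-n\nu$, or equivalently

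$$2\zeta-Y<\nu(n-\zeta). \tag{4.4}$$

If $\nu=0$, then $Y>2\zeta\ge0$ and (4.3) holds. If $\nu>0$, then (4.3) is clear unless $0<Y<2\zeta$. We may therefore assume $\nu>0$ and $0<Y<2\zeta$. By (4.4), $\zeta<n$.

*Case $\nu\ge A$.* Since $D\le A$ and $A+2>\chi$,

$$Y(2\zeta-Y)\le\zeta^2\le\frac{A^2}{(A+2)^2}<\frac{A\nu}{\chi^2}\le\varepsilon A\nu.$$

*Case $\nu<A$.* Here $X^2=1-\nu\,\mathrm{sh}^2>1-A\,\mathrm{sh}^2>0$, so $n<X^2/(1+X)\le X/2$. The inequality $\zeta<X/2$ gives
$$2D<\nu+2<D+\varepsilon+2.$$
Thus $(\chi-1)(1+\varepsilon)<2+\varepsilon$, which forces $\chi<3$. Using $\chi/4+1/\chi\ge1$, we obtain

$$\varepsilon A\ge\frac{\chi+\chi^{-1}-1}{\chi^2}\ge\frac3{4\chi}>\frac14.$$

On the other hand, (4.4) gives

$$Y(2\zeta-Y)<2\zeta\nu(n-\zeta)\le\frac{\nu n^2}2<\frac\nu8.$$

This proves (4.3). □

**Theorem 4.1.** *Let $M=0$ and $\mu<L$, and let $\mathcal B$ range over the gradients of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Put $\chi'=\chi+1/\chi$ and*

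$$\alpha_\circ=\frac{L}{\chi'\,t_\circ(\chi')},\qquad \beta_\circ=\frac{\sigma_{\min}\sigma_{\max}}{\alpha_\circ}.$$

*Then, for every $E$ of full column rank,*

$$R_\circ(\chi)\le\inf_{\alpha,\beta>0}R_\nabla(\alpha,\beta)\le R_\nabla(\alpha_\circ,\beta_\circ)\le R_\circ(\chi'), \tag{4.5}$$

*and*

$$\frac{\ln R_\circ(\chi')}{\ln R_\circ(\chi)}\ge1-\frac1{\chi(\chi-1)}. \tag{4.6}$$

*With the parameters $(\alpha_\circ,\beta_\circ)$, the global estimate (3.2) holds for every $\theta>R_\circ(\chi')$, with $K$ depending only on $\theta,\mu,L,\sigma_{\min},\sigma_{\max}$.*

*Proof.* *Lower bound.* The class contains $\mathcal B=\mu I$ and $\mathcal B=LI$. Together with Theorem 3.1, this shows that $R_\nabla(\alpha,\beta)=e^{-\eta}$ for some $\eta\in(0,\infty)$. Lemma 3.3(b) gives $m_2=\chi m_1\ge\chi t$ and $a_2\ge\varrho$. Dividing the second inequality by $\mathrm{ch}$, we find

$$1-\chi t^2\ge1-m_2t\ge\varrho\sqrt{1-t^2}.$$

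By (4.1), $t\le t_\circ(\chi)$. This is the first inequality in (4.5).

*An a priori estimate.* Take $(\alpha,\beta)=(\alpha_\circ,\beta_\circ)$ and write $t'=t_\circ(\chi')$. Then $\bar c=\varrho$, $m_2=\chi't'$ and $m_1=(1+\chi^{-2})t'$. By (4.1), $a_2=\varrho$ when $t=t'$. For $t\le t'$ we have $da_2/d\eta=-d_2<0$. So the hypotheses of Lemma 4.2 hold for every $\theta\in(R_\circ(\chi'),1)$.

Fix a compact subinterval $\mathcal I$ of $(R_\circ(\chi'),1)$. We claim that

$$\sum_{k\ge0}\theta^{-2k}\|\xi^k\|^2\le K_0\|\xi^0\|^2\qquad\text{if }\theta\in\mathcal I\text{ and }\theta>\limsup_k\|\xi^k\|^{1/k}. \tag{4.7}$$

Here $K_0>1$ and the constants below depend only on $\mathcal I,\mu,L,\sigma_{\min},\sigma_{\max}$.

Since $M=0$, we have $\phi_2^k=\xi_2^k$. In the coordinates of a block $U_c$, the transform of (2.1) is

$$\lambda(\hat\xi_1-\xi_1^0)=c\hat\phi_1-s\hat\xi_2,\qquad(\lambda-c)\hat\xi_2=s\hat\phi_1+\lambda\xi_2^0. \tag{4.8}$$

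Eliminating $\hat\xi_2$ gives

$$(\lambda^2-2c\lambda+1)\hat w_1+(\lambda^2-1)\hat h_1=\lambda\big((\lambda-c)\xi_1^0-s\xi_2^0\big).$$

We substitute $\ell w_1=u+v$ and $\ell h_1=m_2u+m_1v$, where $\ell=m_2-m_1$, and obtain

$$P_2\hat u+P_1\hat v=\tfrac\ell2\big((\lambda-c)\xi_1^0-s\xi_2^0\big). \tag{4.9}$$

The same identity holds for each of the $p-q$ remaining coordinates, with $c=1$ and $s=0$.

By Lemma 4.2 and compactness, $|P_2|$ and $\operatorname{Re}(\Pi\bar P_1P_2)/|P_2|^2$ are bounded below by some $\epsilon_0>0$, uniformly in $\theta\in\mathcal I$, $\omega$ and $c$. Solve (4.9) for $\hat u$ in each coordinate and sum over the coordinates. This gives

$$\operatorname{Re}(\Pi\,\hat u^*\hat v)\le-\epsilon_0\|\hat v\|^2+K_1\|\xi^0\|\,\|\hat v\|.$$

We integrate over $\omega$ and apply Lemma 4.1 and the Cauchy–Schwarz inequality. It follows that the $L^2$ norm of $\hat v$ is at most $K_2\|\xi^0\|$.

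By (4.9), a bound of the same form holds for $\hat u$, and hence for $\hat\xi_1$ and $\hat\phi_1$. It also holds for $\hat\xi_2$, by the first equation in (4.8) and $s\ge\sqrt{1-\varrho^2}$. Parseval's identity now yields (4.7).

*Upper bound.* We use the tail argument familiar from Datko (1970). Let $\theta_0=\limsup_k\|\xi^k\|^{1/k}$, which is less than one by Theorem 3.1. Suppose that $\theta_0>R_\circ(\chi')$.

Apply (4.7) with $\mathcal I=[\theta_0,(1+\theta_0)/2]$ to the iteration started at $x^{(j)}$, and let $\theta\downarrow\theta_0$. The tails $\Sigma_j=\sum_{k\ge j}\theta_0^{-2k}\|\xi^k\|^2$ are then finite and satisfy

$$\Sigma_j\le K_0(\Sigma_j-\Sigma_{j+1}).$$

Thus $\Sigma_j\le(1-1/K_0)^j\Sigma_0$, which implies $\theta_0\le\theta_0\sqrt{1-1/K_0}$. This is a contradiction, so $\theta_0\le R_\circ(\chi')$.

Consequently (4.7) applies to every $\theta\in(R_\circ(\chi'),1)$. By (2.1), this proves (3.2) and the last inequality in (4.5).

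*The gap.* Let $t=t_\circ(\chi)$. By (4.1),
$$t'\le t\le\sqrt{1-\varrho^2},\qquad t^2\le1/\chi.$$
The function $\varphi(a)=(1-\varrho\sqrt{1-a^2})/a$ has derivative $(\varrho/\sqrt{1-a^2}-1)/a^2\le0$ on $(0,\sqrt{1-\varrho^2})$. Hence $\chi't'=\varphi(t')\ge\varphi(t)=\chi t$, and so $t-t'\le t/\chi^2$. Therefore

$$\operatorname{artanh}t-\operatorname{artanh}t'\le\frac{t-t'}{1-t^2}\le\frac{t}{\chi(\chi-1)}\le\frac{\operatorname{artanh}t}{\chi(\chi-1)}.$$

Since $-\ln R_\circ=\operatorname{artanh}t_\circ$, this is (4.6). □

By (4.1), $\chi\,t_\circ(\chi)^2\to1-\varrho$ as $\chi\to\infty$. Theorem 4.1 therefore determines the optimal asymptotic rate for this class, including its constant:

$$-\ln\inf_{\alpha,\beta>0}R_\nabla(\alpha,\beta)\sim\sqrt{\frac{2}{\chi(\sqrt\kappa+1)}}\qquad(\chi\to\infty).$$

## 5. Numerical values

Table 1 evaluates the formulas for $\kappa=81$. The entries are worst-case factors or bounds on them, and are not measurements from runs of the iteration.

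TABLE 1. *Convergence factors for $\kappa=81$*

| Class of problems | $\chi=1$ | $\chi=2$ | $\chi=10$ | $\chi=100$ |
|---|---|---|---|---|
| Sector mappings, $M=0$ (exact optimum) | 0.500 | 0.724 | 0.881 | 0.962 |
| Gradients, $M=0$ (lower bound) | – | 0.690 | 0.865 | 0.956 |
| Gradients, $M=0$ (upper bound) | – | 0.726 | 0.865 | 0.956 |
| Sector mappings, $M=\infty$ (exact optimum) | 0.800 | 0.862 | 0.938 | 0.980 |

The entry 0.500 is the factor (1.4). Gradients are sector mappings, so the first row is also an upper bound for them, and it is the better one at $\chi=2$. At $\chi=10$ and $\chi=100$, the two bounds of Theorem 4.1 agree to the digits shown and lie below the optimum for general sector mappings.

## 6. Conclusion

Under (1.3), the AHSS iteration converges globally for all positive parameters, and its worst-case factor is given by (3.1). The optimal parameters have been determined exactly for $M=0$, which extends the theorem of Bai and Golub to nonlinear and non-Hermitian (1,1)-blocks, and for $M=\infty$, which covers inequality constraints. For smooth strongly convex minimization with equality constraints, explicit parameters attain the best worst-case AHSS rate up to a relative error of at most $1/(\chi(\chi-1))$.

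Two questions are not settled here. For $0<M<\infty$, we have reduced the choice of parameters to minimizing (3.1), but have no closed formula for the minimizer. For gradient mappings with $M=0$, the optimal factor is enclosed by (4.5), but its exact value is not determined.
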